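# The Approximation Threshold of Influence Maximization with Supermodular Degree Δ ≥ 2 Is $1-e^{-2/\Delta}$, Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Crowd influence makes the Social Influence Maximization Problem (SIMP) in hypergraphs non-submodular. In terms of the supermodular degree Δ, the best known approximation ratio is $1-e^{-1/(\Delta+1)}$. It is due to Feldman and Izsak, and was applied to the SIMP by Zheng, Wang, and Wu. This paper improves it to $(1-\epsilon)\rho(\Delta)$ for every fixed $\epsilon>0$, where $\rho(\Delta)=1-e^{-2/\max\{\Delta,2\}}$. The value $\rho(\Delta)$ exceeds the earlier ratio for $\Delta\ge1$, and is more than twice as large for $\Delta\ge2$. The algorithm works for every non-negative monotone set function. Like the earlier one, it uses a value oracle and the supermodular dependencies, and its time is polynomial in $|V|$ and $2^\Delta$. If the number of seeds is at least of order $\Delta/\epsilon+1/\epsilon^2$, its time is polynomial in $|V|$ alone. We also give a matching randomized reduction from Unique Games. By the recent Unique Games Theorem, no polynomial-time algorithm for the SIMP has ratio $\rho(\Delta)+\epsilon$ for any fixed Δ, unless NP ⊆ BPP. This holds even if every crowd has two members and the cascade is deterministic.**

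***Index Terms*—Social influence maximization; hypergraphs; supermodular degree; approximation threshold; Unique Games.**

## I. Introduction

The Social Influence Maximization Problem (SIMP) asks for $k$ seed users of an online social network whose influence reaches as many users as possible [1]. When influence travels along ordinary edges, the expected spread is submodular, and the best achievable ratio is $1-1/e$. A user may, however, respond to a group of friends in a way that their separate influences do not explain. Zheng, Wang, and Wu [2] model this crowd influence by hyperedges. Two seeds can then be worth more together than apart, and submodularity is lost.

The loss can be measured by the supermodular degree Δ [3], which is the largest number of users that can raise the marginal gain of one user. The strongest guarantee in [2] (Theorem 7 there) is the ratio $1-e^{-1/(\Delta+1)}$, obtained by adapting an algorithm of Feldman and Izsak [4]. This paper asks for the best possible ratio at each Δ. Unless NP ⊆ BPP, and up to an arbitrarily small error, the answer is

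$$\rho(\Delta)=1-e^{-2/d},\qquad d=\max\{\Delta,2\}.$$

The earlier analysis spends $\Delta+1$ seeds to collect the contribution of one optimal seed: the seed itself and all of its dependencies. We make two savings. First, once the users are ordered, a dependency is needed by only one of its two ends. Averaging over an order and its reverse lowers the price to $\Delta/2+1$. Second, dependent seeds can be bought in connected groups, within which they serve as each other's dependencies. This lowers the price to almost $d/2$. Our hardness result shows that no further saving is possible.

The results of this paper are the following.

- For fixed $\epsilon>0$, given a value oracle and the dependencies, a deterministic algorithm has ratio $(1-\epsilon)\rho(\Delta)$ in time polynomial in $|V|$ and $2^\Delta$. If $k\ge 6d/\epsilon+24/\epsilon^2$, its time is $2^{O(1/\epsilon)}|V|^{O(1)}$, however large Δ is (Theorem 4).
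- For fixed Δ and $\epsilon$, a randomized polynomial-time algorithm reaches $\rho(\Delta)-\epsilon$ from the hypergraph alone, with no oracle (Theorem 5).
- For fixed Δ and $\epsilon$, no polynomial-time algorithm reaches $\rho(\Delta)+\epsilon$, unless NP ⊆ BPP (Theorem 2). This result uses the Unique Games Theorem, proved in a 2026 preprint [5]. The algorithms do not depend on that theorem.

## II. Related Works

Kempe et al. [1] formulated the SIMP and analyzed the greedy algorithm under submodular cascades. Its ratio is optimal by Feige's theorem on maximum coverage [6]. For hyperedges, Hung et al. [7] proposed a greedy rule that compares sets of nodes by their gain per seed. This rule is classical in budgeted coverage [8], and we use it too. What is new here is the family of sets to be compared, together with its analysis. Zheng et al. [2] also study the size of Δ in scale-free networks. We do not use that part of their work.

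Feige and Izsak [3] introduced the supermodular degree. Under a cardinality constraint, Feldman and Izsak [4] obtained $1-e^{-1/(\Delta+1)}$ in time polynomial in $|V|$ and $2^\Delta$. To our knowledge, this ratio has not been improved. They also ruled out a constant ratio for general monotone functions under the Small-Set Expansion Hypothesis. Chen, Teng, and Zhang [9] extended the same ratio to a smaller parameter, the supermodular width. They showed that at width Δ, the ratio $1/(\Delta+1)+\epsilon$ needs superpolynomially many queries. Since $\rho(\Delta)>1/(\Delta+1)$ for $\Delta\ge1$, our algorithm separates the two parameters.

Our reduction builds on two known ideas. One is Feige's construction of coverage instances from independent partitions [6], which Barman et al. [10] used with Unique Games. The other is degree reduction by random sampling, due to Trevisan [11]. The closest use of the latter is by Lee and Manurangsi [12]. They showed that Max 2-CSP of large degree $d$ is Unique-Games-hard within a factor $d/2-o(d)$, nearly matching a simple $(d+1)/2$-approximation. Our setting needs a degree bound on the individual selectable nodes, an analysis of solutions that spend many seeds on one variable, and the exact constant at every degree.

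## III. Model and Formulation

### A. Independent Cascade in Hypergraphs

We use the model of [2]. The network is a directed hypergraph $G=(V,E)$ with $n=|V|$ nodes. Each hyperedge has a head set, a tail set, and a weight in $[0,1]$. At the start, exactly the nodes of a seed set $S$ are active. Once the whole head of a hyperedge is active, the hyperedge makes one attempt on each node of its tail. Attempts succeed independently, with probability equal to the weight.

The spread $\sigma(S)$ is the expected final number of active nodes. It is monotone [2, Theorem 2]. We write $\sigma(B\mid S)=\sigma(S\cup B)-\sigma(S)$, and omit the braces when $B$ is a single node.

### B. Supermodularity

***Definition** 1 ([2], [3]):* The modularity set $M_v$ consists of the nodes $v'$ such that, for some $S\subseteq V$,

$$\sigma(S\cup\{v,v'\})-\sigma(S\cup\{v'\})>\sigma(S\cup\{v\})-\sigma(S). \tag{1}$$

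The supermodular degree, called supermodularity in [2], is $\max_v|M_v|$. Throughout, Δ is an upper bound on it, and $d=\max\{\Delta,2\}$.

Eq. 1 is symmetric in $v$ and $v'$, and it fails for $v=v'$ by monotonicity. The following graph is therefore simple and undirected.

***Definition** 2:* The modularity graph $D$ has node set $V$, and joins $v$ to each node of $M_v$. A set of nodes is connected if it induces a connected subgraph of $D$.

Adding the nodes of $Y\setminus X$ one at a time gives

$$\sigma(v\mid Y)\le\sigma(v\mid X)\quad\text{if }X\subseteq Y\text{ and }(Y\setminus X)\cap M_v=\emptyset. \tag{2}$$

### C. Problem Formulation

Given $1\le k\le n$, the SIMP is to maximize $\sigma(S)$ subject to $|S|\le k$. We fix an optimal set $S^*$ with $|S^*|=k$. As in [2], [4], Theorems 3 and 4 assume that $\sigma$ can be evaluated and that the sets $M_v$ are given. Theorem 5 removes both assumptions for fixed Δ.

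## IV. Analysis

This section shows that $\rho(\Delta)$ cannot be exceeded. We build a Δ-regular graph whose edges are crowds of size two. In a positive instance, some $k$ seeds contain about $\Delta k/2$ crowds, and these reach almost everybody. In a negative instance, any $k$ seeds contain at most about $k$ useful crowds, and their audiences overlap like random sets.

### A. Unique Games

A unique game [13] has disjoint sets $U,W$ of variables, a label set $[R]$, and $m$ constraints. A constraint $c=(u,w)$, with $u\in U$ and $w\in W$, carries a permutation $\pi_c$ of $[R]$. Parallel constraints are allowed. A labeling $L$ satisfies $c$ if $L(u)=\pi_c(L(w))$. The value of the game is the largest fraction of constraints satisfied by one labeling. Let $\deg(z)\ge1$ be the number of constraints at a variable $z$.

***Theorem** 1 (Unique Games Theorem [5]):* For every $\eta\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish games on $[R]$ of value at least $1-\eta$ from those of value at most $\eta$.

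Below, expectations involving $u$ and $w$ refer to a uniformly random constraint $c=(u,w)$. Suppose the value is at most $\eta$. Let $a_{z,\ell}\ge0$ satisfy $\sum_\ell a_{u,\ell}\le K_1$ on $U$ and $\sum_\ell a_{w,\ell}\le K_2$ on $W$. Then

$$\mathbb E\sum_\ell a_{w,\ell}\,a_{u,\pi_c(\ell)}\le K_1K_2\,\eta. \tag{3}$$

To see this, label the variables independently, giving $\ell$ to $u$ with probability at least $a_{u,\ell}/K_1$, and to $w$ with probability at least $a_{w,\ell}/K_2$.

Fix $\Delta\ge2$ and an integer $T\ge2$. We set

$$\alpha=\frac1T,\quad K=T^2,\quad \theta=\frac{\alpha}{e\Delta}(40e^2\Delta)^{-T},\quad \eta=\Big(\frac{\alpha\theta^2}{3K}\Big)^2. \tag{4}$$

These constants are chosen first, and Theorem 1 then supplies $R$.

### B. A Random Graph of Crowds

For each variable $z$ and label $\ell$, create a *cloud* $V_{z,\ell}$ of $R\deg(z)$ nodes. Let $V_0$ be the union of the clouds, and let $k=2Rm$. Thus $k$ seeds pay for exactly one cloud per variable. The number of clouds is at most $k$.

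For each constraint $c=(u,w)$, all $\ell,i\in[R]$, and each $j\in[\Delta]$, create a *link* $(c,\ell,i,j)$. It has one end in $V_{w,\ell}$ and one end in $V_{u,\pi_c(\ell)}$. For each cloud $Q$ and each $j$, exactly $|Q|$ links with last coordinate $j$ have an end in $Q$. Attach these ends to the nodes of $Q$ by a uniformly random bijection, independently for all pairs $(Q,j)$. The result is a Δ-regular bipartite multigraph on $V_0$.

***Definition** 3:* Let $S\subseteq V_0$. The density of a cloud $Q$ is $x_Q=|S\cap Q|/|Q|$, and $Q$ is heavy if $x_Q>\theta$. A link is light if at least one of its two clouds is not heavy. A link is inside $S$ if both of its ends are in $S$.

The next lemma adapts the usual union bound for small sets in random regular graphs.

***Lemma** 1:* With probability at least $0.99$, every $S\subseteq V_0$ with $|S|\le k$ has at most $(1+\alpha)k$ light links inside it.

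Proof: Let $b=\lceil\alpha k\rceil$. For a set $S$, write $s=|S|$ and $s_Q=|S\cap Q|$. A *pattern* is a triple $(S,F_1,F_2)$ with $1\le s\le k$, where:

- $F_1$ consists of $s$ distinct links, each oriented from one of its clouds to the other, and exactly $s_Q$ of them leave each cloud $Q$;
- $F_2$ consists of $b$ further links, all light for $S$.

The set of patterns does not depend on the random bijections.

Suppose a set $S_0$ violates the lemma. Its inside light links form a multigraph on $S_0$ with at least $|S_0|+b$ edges. Delete the components that are trees, and let $S$ be the set of remaining nodes. At least $s+b$ links remain. They are light for $S$, since densities have not increased. Every remaining component contains a cycle, possibly of length two. We can therefore assign a distinct incident link to each node, going around one cycle of each component and towards that cycle elsewhere. Orient each assigned link away from its node, and take $b$ other remaining links. This gives a pattern whose links are all inside $S$.

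It remains to bound the probability of such a pattern. A random bijection onto $Q$ sends $h$ given ends into $S$ with probability at most $x_Q^h$. So all links of a fixed pattern are inside $S$ with probability at most

$$\prod_{Q:\,s_Q>0}x_Q^{s_Q}\ \prod_{\lambda\in F_1}x_{\mathrm{to}(\lambda)}\ \prod_{\lambda\in F_2}x_{Q(\lambda)}x_{Q'(\lambda)}. \tag{5}$$

Here $\mathrm{to}(\lambda)$ is the cloud that $\lambda$ enters, and $Q(\lambda),Q'(\lambda)$ are the two clouds of $\lambda$.

The sum of $x_{\mathrm{to}(\lambda)}$ over all oriented links is $\sum_Q\Delta|Q|x_Q=\Delta s$. A light link has $x_Qx_{Q'}\le\theta(x_Q+x_{Q'})$, so the sum of $x_Qx_{Q'}$ over light links is at most $\theta\Delta s$. For non-negative numbers with sum $a$, the products over all $h$-element subsets add up to at most $a^h/h!\le(ea/h)^h$. Hence, for fixed $S$, the sum of Eq. 5 over $F_1$ and $F_2$ is at most

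$$(e\Delta)^s\,(e\theta\Delta/\alpha)^b\prod_{Q:\,s_Q>0}x_Q^{s_Q}.$$

At most $\prod_{Q:\,s_Q>0}(e/x_Q)^{s_Q}$ sets $S$ share a vector $(s_Q)$. Since there are at most $k$ clouds, there are at most $\binom{2k}{k}\le4^k$ such vectors. By Eq. 4, the total probability is at most

$$(4e^2\Delta)^k\,(e\theta\Delta/\alpha)^b\le10^{-k}\le0.01.\qquad■$$

### C. The Audience

A *test* is a random $R$-tuple of links, drawn as follows.

1. Choose $w\in W$ with probability $\deg(w)/m$. Choose $T$ independent uniform constraints $c_i=(u_i,w)$ at $w$.
2. Independently for each $\ell\in[R]$, choose a uniform $i\in[T]$. Then choose a uniform link $\lambda_\ell$ among those with an end in $V_{u_i,\pi_{c_i}(\ell)}$.

Each $c_i$ is uniformly distributed over all constraints. For $S\subseteq V_0$, let $P(S)$ be the probability that at least one $\lambda_\ell$ is inside $S$.

There are $J=(\Delta R^2m)^R$ tuples $\tau$ of links. As $R$ and $T$ are constants, their probabilities $p_\tau$ can be computed in polynomial time. Let $N=T(k+J)$. For each $\tau$, create $\lfloor Np_\tau\rfloor$ *audience nodes*. For each of these nodes and each link of $\tau$, add a hyperedge of weight 1 whose head is the two ends of the link and whose tail is that node. This completes the hypergraph $G$.

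***Lemma** 2:* The supermodular degree of the spread in $G$ is at most Δ. Every $S\subseteq V$ with $|S|\le k$ satisfies $|\sigma(S)/N-P(S\cap V_0)|\le\alpha$.

Proof: We have $\sigma=\sum_{a\in V}f_a$, where $f_a(S)\in\{0,1\}$ indicates that $a$ ends up active. This happens exactly when $S$ contains one of certain witness sets, each of which is $\{a\}$ or the pair of ends of a link.

If Eq. 1 holds for $\sigma$, it holds for some $f_a$. Since $f_a$ is monotone, it then equals 1 on $S\cup\{v,v'\}$, and 0 on both $S\cup\{v\}$ and $S\cup\{v'\}$. Some witness set thus contains $v$ and $v'$, so they are joined by a link. Hence $|M_v|\le\Delta$.

The second claim follows from $NP(S\cap V_0)-J\le\sigma(S)\le NP(S\cap V_0)+k$. ■

### D. Inapproximability

***Lemma** 3:* If the game has value $\gamma$, then some $S\subseteq V_0$ with $|S|=k$ has $P(S)\ge\gamma^2$.

Proof: Let $L$ be an optimal labeling, and let $S=\bigcup_zV_{z,L(z)}$. In a test, consider $\ell=L(w)$. Let $c=(u,w)$ be the constraint $c_i$ chosen for $\ell$, and let $c'$ be the constraint of the link $\lambda_\ell$. If $L$ satisfies both, then $\lambda_\ell$ is inside $S$.

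The constraint $c$ is uniform, and given $c$, the constraint $c'$ is uniform at $u$. Let $\gamma_u$ be the satisfied fraction of the constraints at $u$. Both are then satisfied with probability $\mathbb E[\gamma_u^2]\ge\gamma^2$. ■

***Lemma** 4:* Suppose the game has value at most $\eta$ and the event of Lemma 1 holds. Then $P(S)\le1-e^{-2/\Delta}+6\alpha$ for every $S\subseteq V_0$ with $|S|\le k$.

Proof: Let $x_{z,\ell}$ be the density of $V_{z,\ell}$, and let $X_z=\sum_\ell x_{z,\ell}$. Since $|S|=R\sum_z\deg(z)X_z$, we have

$$\mathbb E[X_u+X_w]\le2. \tag{6}$$

Call $u\in U$ *normal* if $X_u\le K$. For normal $u$, let $y_{u,\ell}$ be the fraction of the links at $V_{u,\ell}$ that are inside $S$. For other $u$, let $y_{u,\ell}=0$. Regularity gives $y_{u,\ell}\le x_{u,\ell}$. Thus $Y_u=\sum_\ell y_{u,\ell}$ is at most $\min\{X_u,K\}$.

We first claim that

$$\mathbb E[Y_u]\le2/\Delta+2\alpha. \tag{7}$$

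The left side is the number of links inside $S$ whose $U$-variable is normal, divided by $\Delta Rm$. By Lemma 1, light links contribute at most $2(1+\alpha)/\Delta\le2/\Delta+\alpha$.

For a constraint $c=(u,w)$ with $u$ normal, let $h_c$ count the labels $\ell$ for which both $V_{w,\ell}$ and $V_{u,\pi_c(\ell)}$ are heavy. Let $h_c=0$ if $u$ is not normal. Each pair $(c,\ell)$ has $\Delta R$ links, so the links that are not light contribute at most $\mathbb E[h_c]$.

A variable $z$ has at most $X_z/\theta$ heavy clouds, so $h_c\le K/\theta$. By Eq. 6, the constraints with $X_w>\eta^{-1/2}$ contribute at most $2K\sqrt\eta/\theta$ to $\mathbb E[h_c]$. For the others, apply Eq. 3 to the indicators of heavy clouds, restricted to normal $u$ and to $w$ with $X_w\le\eta^{-1/2}$. With $K_1=K/\theta$ and $K_2=\eta^{-1/2}/\theta$, their contribution is at most $K\sqrt\eta/\theta^2$. Therefore $\mathbb E[h_c]\le3K\sqrt\eta/\theta^2=\alpha$, which proves Eq. 7.

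Next, for the choices in step 1 of the test, define

$$r_\ell=\frac1T\sum_{i=1}^Ty_{u_i,\pi_{c_i}(\ell)}\in[0,1].$$

Then $\mathbb E\sum_\ell r_\ell=\mathbb E[Y_u]$. Let $\bar y_{w,\ell}$ be the average of $y_{u,\pi_c(\ell)}$ over the constraints $c=(u,w)$ at $w$, so that $\sum_\ell\bar y_{w,\ell}\le K$. The $c_i$ are independent given $w$. Separating the diagonal terms of $r_\ell^2$ from the others, we obtain

$$\mathbb E\sum_\ell r_\ell^2\le\frac{\mathbb E[Y_u]}T+\mathbb E\sum_\ell\bar y_{w,\ell}\,y_{u,\pi_c(\ell)}\le2\alpha+K^2\eta\le3\alpha. \tag{8}$$

The second inequality uses Eqs. 6 and 3, and the third uses Eq. 4.

By Eq. 6, all $u_i$ are normal except with probability at most $2T/K=2\alpha$. When they are, step 2 chooses no link inside $S$ with probability $\prod_\ell(1-r_\ell)$. We have $0\le e^{-r}-(1-r)\le r^2/2$ on $[0,1]$. Replacing one factor at a time therefore gives

$$\prod_\ell(1-r_\ell)\ge e^{-\sum_\ell r_\ell}-\frac12\sum_\ell r_\ell^2.$$

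Jensen's inequality and Eqs. 7 and 8 now yield

$$P(S)\le2\alpha+1-e^{-2/\Delta-2\alpha}+\tfrac32\alpha\le1-e^{-2/\Delta}+6\alpha.\qquad■$$

***Theorem** 2:* Fix $\Delta\ge0$ and $\epsilon>0$. Unless NP ⊆ BPP, no polynomial-time algorithm achieves the ratio $\rho(\Delta)+\epsilon$, with probability at least $2/3$, on all SIMP instances of supermodular degree at most Δ. This holds even if all weights are 1, all heads have at most two nodes, and the cascade ends after one step.

Proof: For $\Delta\le1$, we use the NP-hardness of approximating maximum coverage within any constant above $1-1/e$ [6]. Join each set to many copies of each of its elements by ordinary edges of weight 1. The spread is submodular, and the copies make the seeds' own contribution negligible.

Let $\Delta\ge2$. We may assume $\rho(\Delta)+\epsilon\le1$. Take $T>10/\epsilon$, and apply the construction to the games of Theorem 1.

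If the value is at least $1-\eta$, then Lemmas 2 and 3 give $\sigma(S^*)\ge(1-3\alpha)N$, since $\eta\le\alpha$. With probability at least $2/3$, the assumed algorithm then finds a spread of at least

$$(\rho(\Delta)+\epsilon-3\alpha)N>(\rho(\Delta)+7\alpha)N.$$

If the value is at most $\eta$, then Lemmas 1, 2, and 4 give $\sigma(S^*)\le(\rho(\Delta)+7\alpha)N$ with probability at least $0.99$. The cascade is deterministic, so the spread of the output can be computed exactly. This distinguishes the two cases in randomized polynomial time. ■

A weaker bound holds without [5]. The 2-to-2 Games Theorem [14] gives Theorem 1 with $1/2-\eta$ in place of $1-\eta$. By Lemma 3, the same proof then rules out the ratio $4\rho(\Delta)+\epsilon$, which already fixes the order $1/\Delta$.

## V. Algorithms

In Sections V-A to V-D, $\sigma$ may be any non-negative monotone set function of supermodular degree at most Δ.

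### A. One-Sided Batches

Fix a linear order on $V$, and write $X_{<v}=\{v'\in X:v'<v\}$. For $A\subseteq V$, define

$$A^-=A\cup\bigcup_{v\in A}\{v'\in M_v:v'<v\},\qquad A^+=A\cup\bigcup_{v\in A}\{v'\in M_v:v'>v\}.$$

***Definition** 4:* Let $t\ge1$ be an integer. A block is a pair $(A,Z)$, where $A$ is a connected set with $1\le|A|\le3t$, and $Z$ consists of at most two neighbors of $A$ in $D$ that lie outside $A$. Its two batches are $A^-\setminus Z$ and $A^+\setminus Z$. Let $\mathcal B_t$ be the family of all batches.

At most $d|A|-2(|A|-1)$ edges leave a connected set $A$. Hence a batch has at most $(d-1)|A|+2\le3td$ nodes.

The set $A$ is the node set of a walk of fewer than $6t$ steps, so there are at most $nd^{6t}$ choices for it. There are at most $(3td+1)^2$ choices for $Z$. Thus $\mathcal B_t$ has $nd^{O(t)}$ members, and it can be listed by enumerating these choices.

The next lemma extends the telescoping argument of [3], [4] from one node to a set of nodes.

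***Lemma** 5:* Let $S\subseteq V$, and put $g_v=\sigma(v\mid S\cup S^*_{<v})$ for $v\in S^*$. Then $\sum_{v\in S^*}g_v=\sigma(S^*\mid S)$, and every $A\subseteq S^*$ satisfies

$$\sigma(A^-\cap S^*\mid S)\ge\sum_{v\in A}g_v.$$

Proof: The first claim is a telescoping sum. For the second, let $B=A^-\cap S^*$. Then

$$\sigma(B\mid S)=\sum_{v\in B}\sigma(v\mid S\cup B_{<v})\ge\sum_{v\in A}\sigma(v\mid S\cup B_{<v})\ge\sum_{v\in A}g_v.$$

The first inequality drops non-negative terms. The second is Eq. 2, which applies because $M_v\cap S^*_{<v}\subseteq B_{<v}\subseteq S^*_{<v}$ for $v\in A$. ■

### B. Partitioning the Optimal Seeds

Let $\partial(A,Z)$ be the number of edges of $D$ between $A$ and $V\setminus(A\cup Z)$. Each of these edges brings its outer end into one of $A^-$ and $A^+$. Therefore

$$|A^-\setminus Z|+|A^+\setminus Z|\le2|A|+\partial(A,Z). \tag{9}$$

We call the right side the *cost* of the block.

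***Lemma** 6:* There are blocks $(A_j,Z_j)$ such that the sets $A_j$ partition $S^*$, each $Z_j$ is disjoint from $S^*$, and the total cost is at most $(d+2/t)k$.

Proof: Start with the subgraph of $D$ induced by $S^*$. For each edge of $D$ from a node $v\in S^*$ to $V\setminus S^*$, attach a new leaf to $v$. Attach further dummy leaves until every node of $S^*$ has degree exactly $d$. Call the edges to all these leaves *stubs*.

By Vizing's theorem [15], a simple graph of maximum degree $d$ has a proper edge coloring with $d+1$ colors. Take such a coloring, and keep the edges of the first three colors. Each node of $S^*$ misses exactly one color, so it keeps two or three edges. Consider a component $C$ of the graph that the kept edges induce on $S^*$. There are three cases.

*Case 1: $|C|\ge t$.* While a spanning tree of $C$ has more than $3t$ nodes, root it at a leaf and cut off a lowest rooted subtree with at least $t$ nodes. Each node has at most two children, so this subtree has at most $2t-1$ nodes, and more than $t$ nodes remain. The process splits $C$ into connected sets $A$ with $t\le|A|\le3t$. With $Z=\emptyset$, each has cost at most

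$$2|A|+d|A|-2(|A|-1)=d|A|+2\le(d+2/t)|A|.$$

*Case 2: $|C|<t$, and at least $|C|$ kept edges lie within $C$.* Then $\partial(C,\emptyset)\le d|C|-2|C|$, so the block $(C,\emptyset)$ has cost at most $d|C|$.

*Case 3: $|C|<t$, and exactly $|C|-1$ kept edges lie within $C$.* The kept degrees in $C$ sum to at least $2|C|$, and no kept edge joins $C$ to $S^*\setminus C$. Hence $C$ has at least two stubs. Choose two. For each that is not a dummy, put the outer end of the corresponding edge of $D$ into $Z$. Neither stub is counted in $\partial(C,Z)$, so

$$\partial(C,Z)\le d|C|-2(|C|-1)-2.$$

The block $(C,Z)$ again has cost at most $d|C|$.

Summing over all components proves the lemma. ■

Keeping only three colors makes the sizes of $A$ and $Z$ independent of Δ. This is why the next algorithm never enumerates all subsets of a modularity set.

### C. Two-Sided Greedy

Algorithm 1 repeatedly adds the batch with the largest gain per new seed. It stops when a batch might no longer fit.

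---

**Algorithm 1** Two-Sided Greedy

Input: $\sigma$, the sets $M_v$, the budget $k$, and an integer $t\ge1$.
Output: a seed set $S$.

1: Set $S=\emptyset$ and list $\mathcal B_t$.
2: **while** $|S|\le k-3td$ **do**
3: &emsp;Find $B\in\mathcal B_t$ with $B\not\subseteq S$ that maximizes $\sigma(B\mid S)/|B\setminus S|$.
4: &emsp;Set $S=S\cup B$.

---

***Theorem** 3:* For $k\ge3td$, Algorithm 1 uses $knd^{O(t)}$ evaluations of $\sigma$ and has approximation ratio at least

$$1-\exp\Big(-\frac{2\,(1-3td/k)}{d+2/t}\Big).$$

Proof: Every node lies in a batch, so line 3 always has a candidate. Each iteration adds between 1 and $3td$ nodes. Thus the output is feasible, and there are at most $k$ iterations.

Consider an iteration that starts from $S$. Let $\mu\ge0$ be the maximum in line 3, and let $\Gamma(S)=\max\{0,\sigma(S^*)-\sigma(S)\}$. Every batch $B$, including one contained in $S$, satisfies $\sigma(B\mid S)\le\mu|B|$.

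Take the blocks of Lemma 6. Since $Z_j$ avoids $S^*$, we have $A_j^-\cap S^*\subseteq A_j^-\setminus Z_j$. Monotonicity and Lemma 5 give

$$\Gamma(S)\le\sigma(S^*\mid S)\le\sum_j\sigma(A_j^-\setminus Z_j\mid S)\le\mu\sum_j|A_j^-\setminus Z_j|.$$

The reversed order gives the same bound with $A_j^+$. Adding the two bounds, and using Eq. 9 and Lemma 6, we obtain

$$\mu\ge\beta\,\Gamma(S),\qquad\text{where }\beta=\frac{2}{(d+2/t)k}. \tag{10}$$

An iteration that adds $b$ nodes therefore multiplies $\Gamma$ by at most $\max\{0,1-\beta b\}\le e^{-\beta b}$. Initially $\Gamma\le\sigma(S^*)$, and finally $|S|>k-3td$. Hence the output satisfies $\Gamma(S)\le e^{-\beta(k-3td)}\sigma(S^*)$. ■

### D. All Budgets

The unused seeds in Algorithm 1 matter only when $k$ is small. In that case, the contributions of a few optimal seeds already give the required ratio, and these seeds can be found by enumeration.

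---

**Algorithm 2** Combined Selection

Input: $\sigma$, the sets $M_v$, the budget $k$, and $\epsilon\in(0,1)$.
Output: a seed set $S$.

1: Set $t=\lceil4/(\epsilon d)\rceil$ and $q=\lceil2k/d\rceil$.
2: **if** $k\ge6td/\epsilon$ **then** return the output of Algorithm 1.
3: List all unions of $q$ sets of the form $\{v\}\cup M'$ with $M'\subseteq M_v$.
4: Among those of size at most $k$, return one with the largest $\sigma$.

---

***Theorem** 4:* Algorithm 2 has approximation ratio at least $(1-\epsilon)\rho(\Delta)$. Counting each evaluation of $\sigma$ as one step, its time is $(2^\Delta n)^{O(1/\epsilon^2)}$. If $k\ge6d/\epsilon+24/\epsilon^2$, its time is $2^{O(1/\epsilon)}n^{O(1)}$, with absolute constants in both exponents.

Proof: Suppose first that $k\ge6td/\epsilon$. Then $3td/k\le\epsilon/2$ and $2/t\le\epsilon d/2$, so

$$\frac{2(1-3td/k)}{d+2/t}\ge\frac2d\cdot\frac{1-\epsilon/2}{1+\epsilon/2}\ge(1-\epsilon)\frac2d.$$

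By Theorem 3 and the concavity of $1-e^{-x}$, the ratio is at least $(1-\epsilon)(1-e^{-2/d})$.

We have $t\le1+4/(\epsilon d)$ and $d^{1/d}\le2$. Thus $d^{O(t)}\le d^{O(1)}2^{O(1/\epsilon)}$, which gives the second time bound. The same bound on $t$ gives $6td/\epsilon\le6d/\epsilon+24/\epsilon^2$, so this case covers all the budgets claimed.

Suppose now that $k<6td/\epsilon$. Then $q\le\lceil12t/\epsilon\rceil=O(1/\epsilon^2)$, and line 3 lists at most $(2^\Delta n)^q$ sets. Also $q\le k$, since $d\ge2$.

Apply Lemma 5 with $S=\emptyset$, and let $A$ consist of the $q$ nodes of $S^*$ with the largest $g_v$. The set $B=A^-\cap S^*$ is listed in line 3 and has at most $k$ nodes. It satisfies

$$\sigma(B)\ge\sigma(\emptyset)+\frac qk\big(\sigma(S^*)-\sigma(\emptyset)\big)\ge\frac2d\,\sigma(S^*)\ge\rho(\Delta)\,\sigma(S^*).\qquad■$$

For general set functions and unrestricted budgets, an exponential dependence on Δ cannot be avoided [4]. Theorem 4 confines it, for fixed $\epsilon$, to budgets $k=O(d)$.

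### E. Removing the Oracles

We now return to the SIMP, where the spread can be estimated by simulation.

***Theorem** 5:* Fix Δ and $\epsilon\in(0,1)$. There is a randomized polynomial-time algorithm whose only inputs are $k$ and a hypergraph of supermodular degree at most Δ, and whose ratio is at least $\rho(\Delta)-\epsilon$ with probability at least $2/3$.

Proof: Let $t=\lceil8/(\epsilon d)\rceil$ and $\delta=\epsilon/8$. We make polynomially many evaluations of $\sigma$, each by averaging fresh simulations of the cascade. Every outcome lies in $[0,n]$. By Hoeffding's inequality, polynomially many simulations make all additive errors at most $\delta$ with probability at least $2/3$. Assume this event, and note that $\sigma(S^*)\ge k$.

If $k<12td/\epsilon$, then $k$ is bounded by a constant. We estimate $\sigma$ on all sets of size $k$ and return the best, losing at most $2\delta$.

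Otherwise, run Algorithm 1 with all sets of at most $3td$ nodes as candidates. This family has polynomial size, contains $\mathcal B_t$, and does not refer to the sets $M_v$. Each estimated gain per seed has error at most $2\delta$. By Eq. 10, the chosen set has true gain per seed at least $\beta\,\Gamma(S)-4\delta$.

An iteration that adds $b$ nodes thus replaces $\Gamma$ by at most $e^{-\beta b}\Gamma+4\delta b$. The total extra loss is at most $4\delta k\le(\epsilon/2)\sigma(S^*)$. The calculation in Theorem 4, with $\epsilon/2$ in place of $\epsilon$, gives the ratio $(1-\epsilon/2)\rho(\Delta)-\epsilon/2\ge\rho(\Delta)-\epsilon$. ■

## VI. Comparison of Ratios

Table I compares the earlier worst-case guarantee with the threshold. The entries are values of the two formulas; we report no experiments.

TABLE I
APPROXIMATION RATIOS.

| Δ | 1 | 2 | 3 | 4 | 10 | large |
|---|---|---|---|---|---|---|
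| $1-e^{-1/(\Delta+1)}$ [2], [4] | 0.393 | 0.283 | 0.221 | 0.181 | 0.087 | $\sim1/\Delta$ |
| $\rho(\Delta)$ | 0.632 | 0.632 | 0.487 | 0.393 | 0.181 | $\sim2/\Delta$ |

The improvement exceeds a factor of two for every $\Delta\ge2$. Indeed, for $x>0$,

$$\frac1x+\frac12\le\frac1{1-e^{-x}}\le\frac1x+\frac12+\frac x{12}.$$

So the reciprocal of the earlier ratio is at least $\Delta+3/2$, while $2/\rho(\Delta)\le\Delta+1+1/(3\Delta)$.

## VII. Conclusion

For each fixed Δ, the SIMP in hypergraphs can be approximated within any ratio below $1-e^{-2/\max\{\Delta,2\}}$. By the Unique Games Theorem, it cannot be approximated within any larger constant ratio, unless NP ⊆ BPP. Up to two supermodular dependencies per user therefore leave the submodular threshold $1-1/e$ unchanged, and the threshold first drops at $\Delta=3$. Given a value oracle and the modularity sets, the algorithmic result holds for all non-negative monotone set functions. We leave open whether the threshold can be attained exactly for $\Delta\ge1$, and whether the reduction can be made deterministic.
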